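\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Risk averse minimization of late jobs and tardiness under processing time scenarios -- approximation and hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sequence of $n$ jobs on one machine must be fixed before their processing times are revealed. The processing times are given by $K$ explicitly listed scenarios with known probabilities, and the due dates are deterministic. The cost is the weighted number of late jobs or the total weighted tardiness, with weights in $[1,W]$. It is shown that the conditional value at risk of this cost, at any level $\alpha$, can be approximated in deterministic polynomial time within $O(\log(nKW)\log(2\kappa))$, where $\kappa=\min\{K,1/(1-\alpha)\}$. For unit weights and each fixed $\alpha$, in particular for the expected cost, the ratio $O(\log nK)$ is optimal unless P${}={}$NP. This settles a problem of Kasperski and Zieli\'nski. For the number of late jobs, the dependence on $W$ and on $\alpha$ is also nearly optimal, unless NP has quasipolynomial time algorithms. In particular, under this assumption the best ratio for the unweighted minmax problem is $(\log nK)^{2-o(1)}$.
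\end{abstract}

\section{Introduction}

The number of late jobs and the total tardiness are the standard measures of how well a schedule meets its due dates. On a single machine with exact data and unit weights, the former can be minimized in polynomial time~\cite{M68} and the latter admits an FPTAS~\cite{L82}. In applications the job sequence must often be chosen while the processing times are still uncertain. A common model lists their possible realizations, called \emph{scenarios}, together with probabilities. It allows arbitrary correlations between the jobs. One then minimizes the expected cost, the maximum cost, or the \emph{conditional value at risk} (CVaR), which moves from the first of these criteria to the second as its level $\alpha$ grows~\cite{RU00}. Integer programming methods for the CVaR of the total weighted tardiness were developed in~\cite{SSL14}. A survey of scheduling with scenarios is given in~\cite{SG23}.

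The complexity of these models was investigated by Kasperski and Zieli\'nski~\cite{KZ17}. Their approximation algorithms for late jobs and total tardiness need deterministic processing times. They have ratios of order $1/(1-\alpha)$ for CVaR and of order $K$ for the maximum over $K$ scenarios. For uncertain processing times they list only negative results. The minmax number of late jobs is NP-hard for two scenarios~\cite{AC08} and strongly NP-hard in general~\cite{KZ17}. The minmax total tardiness inherits a lower bound of $6/5-\epsilon$ from the total flow time~\cite{MNO13}. The complexity of minimizing the expected number of late jobs is posed in~\cite{KZ17} as an open problem. We are not aware of an earlier polynomial algorithm with a polylogarithmic ratio for any of these problems with uncertain processing times and arbitrary due dates.

The closest algorithmic work concerns two special cases. With deterministic processing times, the expected cost is a sum of functions of the completion times, and knapsack cover inequalities~\cite{CFLP00} give a constant ratio~\cite{BP14,CMSV17}. With a common due date and processing times in $\{0,1\}$, the expected number of late jobs is the objective of generalized min-sum set cover, read from the end of the schedule. This problem also has a constant ratio~\cite{BGK10}. We will see that no constant ratio is possible as soon as there are two due dates, unless P${}={}$NP.

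Our main result is an $O(\log(nKW)\log(2\kappa))$-approximation algorithm for the CVaR of both objectives. Here $n$ is the number of jobs, the weights lie in $[1,W]$ and $\kappa=\min\{K,1/(1-\alpha)\}$. The due dates must be deterministic or, more generally, ordered in the same way under all scenarios. Three lower bounds account for the terms in this ratio. A factor of order $\log nK$ is necessary for both objectives, unless P${}={}$NP. For late jobs, the exponents of $\log W$ and of $\log\kappa$ cannot be lowered, unless NP has quasipolynomial time algorithms. Thus, for the number of late jobs, a risk neutral decision maker loses one logarithm and a fully risk averse one loses essentially two.

The difficulty is that the cost of postponing a job depends on which other jobs have been postponed. A schedule built from its end can therefore reach a deadlock, in which each remaining job is expensive until some other one has been placed. We build the schedule fractionally. The order of the due dates allows us to describe every deadlock by logarithmically many probability distributions, and these yield a valid inequality that cuts off the current fractional solution. The remaining tools are known: Lawler's backward rule~\cite{L73}, generating knapsack cover inequalities only when rounding fails~\cite{CFLP00}, Blackwell's quadratic potential~\cite{B56} and pessimistic estimators~\cite{R88}. The lower bounds use the hardness of set cover~\cite{RS97} and a theorem of Minzer and Zheng~\cite{MZ25}.

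Sections~\ref{secrisk} and~\ref{secform} introduce the criteria and the problems, and the latter contains a table of the results. Section~\ref{secgen} simplifies the cost functions and derives the valid inequalities. The lower bounds are proved in Section~\ref{secneg}. The algorithm is presented in Section~\ref{secpos}, which can be read independently of Section~\ref{secneg}.

\section{The risk criteria}
\label{secrisk}

We write $[K]=\{1,\dots,K\}$ and $[t]^+=\max\{0,t\}$. All logarithms are binary. Let $\xi_1,\dots,\xi_K$ be scenarios with positive rational probabilities $\Pr[\xi_k]$. A nonnegative vector $v=(v_1,\dots,v_K)$ is regarded as a random cost. Its conditional value at risk at a rational level $\alpha\in[0,1)$ is (see~\cite{RU00,KZ17})
\begin{align}
\rho(v)&=\min_{\gamma}\Big\{\gamma+\frac{1}{1-\alpha}\sum_{k}\Pr[\xi_k]\,[v_k-\gamma]^+\Big\}\label{primal}\\
&=\max\Big\{\sum_k r_kv_k:\ \sum_k r_k=1,\ 0\le r_k\le \frac{\Pr[\xi_k]}{1-\alpha}\Big\}.\label{dual}
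\end{align}
This is the expectation when $\alpha=0$ and the maximum when $1-\alpha\le\min_k\Pr[\xi_k]$. Put
$$\omega_k=\min\Big\{1,\frac{\Pr[\xi_k]}{1-\alpha}\Big\},\qquad \kappa=\min\Big\{K,\frac{1}{1-\alpha}\Big\}.$$

\begin{lem}
\label{lemrisk}
The function $\rho$ is nondecreasing, positively homogeneous and subadditive. If an event $\mathcal{A}$ has probability at least $1-\alpha$, then $\Ex[v\mid\mathcal{A}]\le\rho(v)\le\max_k v_k$. Moreover,
\begin{equation}
\label{sandwich}
\max_k\omega_kv_k\le\rho(v)\le\sum_k\omega_kv_k\le\kappa\rho(v).
\end{equation}
\end{lem}
\begin{proof}
The first sentence and the bound $\rho(v)\le\max_kv_k$ are immediate from~(\ref{dual}). The conditional distribution given $\mathcal{A}$ is feasible in~(\ref{dual}). The largest feasible value of $r_k$ is $\omega_k$, which gives the first two inequalities in~(\ref{sandwich}). Finally, $\sum_k\omega_kv_k$ is at most $K\max_k\omega_kv_k\le K\rho(v)$, and it is at most $\Ex[v]/(1-\alpha)\le\rho(v)/(1-\alpha)$.
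\end{proof}

\section{Problem formulations}
\label{secform}

Let $J=[n]$, $n\ge2$, be the set of jobs. Under $\xi_k$, job $j$ has a nonnegative integer processing time $p_{jk}$, and $p_k(S)=\sum_{j\in S}p_{jk}$. A \emph{schedule} $\pi$ is a permutation of $J$, the same for all scenarios. The completion time $C_j(\pi,\xi_k)$ equals $p_k(S)$, where $S$ consists of $j$ and the jobs before it. The cost of $\pi$ under $\xi_k$ is
$$f(\pi,\xi_k)=\sum_{j\in J}f_{jk}(C_j(\pi,\xi_k)),\qquad f_{jk}(t)=w_jg_{jk}(t).$$
The weights $w_j\in[1,W]$ are rational. Each $g_{jk}:\Zset_{\ge0}\to\Zset_{\ge0}$ is nondecreasing, computable in polynomial time and satisfies $g_{jk}(0)=0$. We call the costs \emph{ordered} if
\begin{equation}
\label{ordered}
g_{1k}(t)\ge g_{2k}(t)\ge\dots\ge g_{nk}(t)\qquad\text{for all } k \text{ and } t.
\end{equation}

Suppose that the jobs have integer due dates $0\le d_1\le\dots\le d_n$. Taking for $g_{jk}(t)$ the indicator of $t>d_j$ gives the weighted number of late jobs, $1||\sum w_jU_j$. Taking $g_{jk}(t)=[t-d_j]^+$ gives the total weighted tardiness, $1||\sum w_jT_j$. Both costs are ordered. They remain so for due dates that depend on the scenario, provided that one numbering of the jobs sorts them under all scenarios.

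The \emph{value} of $\pi$ is $\rho(f(\pi,\xi_1),\dots,f(\pi,\xi_K))$ and $\OPT$ is the smallest value of a schedule. Following~\cite{KZ17}, the problem of minimizing the value is denoted by $\textsc{Min-CVaR}_\alpha$, and its two extreme cases by \textsc{Min-Exp} and \textsc{Min-Max}. Table~\ref{tabres} collects the results. By QP we mean the class of problems solvable in deterministic time $2^{(\log N)^{O(1)}}$ on inputs of length $N$.

\begin{table}[ht]
\centering
\footnotesize
\caption{Uncertain processing times and deterministic due dates. The bounds marked with $*$ assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. The other lower bounds assume $\mathrm{P}\ne\mathrm{NP}$.}
\label{tabres}
\begin{tabular}{ll|lll}
Criterion & Cost & Status in~\cite{KZ17} & Lower bound & Ratio (Theorem~\ref{thmmain})\\ \hline
Exp & $\sum U_j$ & open & $\Omega(\log nK)$ & $O(\log nK)$\\
Exp & $\sum T_j$ & NP-hard & $\Omega(\log nK)$ & $O(\log nK)$\\
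Exp & $\sum w_jU_j$ & -- & $(\log 2W)^{1-\epsilon}$ $*$ & $O(\log nKW)$\\ \hline
CVaR, fixed $\alpha>0$ & $\sum U_j$, $\sum T_j$ & str. NP-hard & $\Omega(\log nK)$ & $O(\log nK)$\\
CVaR, $\alpha$ as in~(\ref{level}) & $\sum U_j$ & -- & $(\log nK)^{1+a-\epsilon}$ $*$ & $O((\log nK)^{1+a})$\\ \hline
Max & $\sum U_j$ & str. NP-hard & $(\log nK)^{2-\epsilon}$ $*$ & $O(\log nK\cdot\log 2K)$\\
Max & $\sum T_j$ & no ratio $\frac65-\epsilon$ & $\Omega(\log nK)$ & $O(\log nK\cdot\log 2K)$\\ \hline
\end{tabular}
\end{table}

\section{Some general properties}
\label{secgen}

We first replace the costs by step functions of bounded height.

\begin{lem}
\label{lemprep}
Given ordered costs, one can in polynomial time either find a schedule of value~$0$, or compute a number $Z_0>0$ and replace the $g_{jk}$ by nondecreasing rational step functions with polynomially many known jumps. The new functions vanish at $0$, satisfy~(\ref{ordered}) and, for $Z_1=nKZ_0$, have the following properties:
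\begin{enumerate}
\item $g_{jk}(t)\le Z_1/\omega_k$ for all $j,k,t$;
\item there is a schedule $\pi^*$ whose new value $Z^*$ satisfies $Z_0\le Z^*\le2\,\OPT$, and in which every job costs at most $Z_1/\omega_k$ under $\xi_k$;
\item from any schedule of new value $Z$ one obtains a schedule of original value at most $Z$.
\end{enumerate}
\end{lem}
\begin{proof}
Only the arguments $t\le p_k(J)$ matter. Round each positive value of $g_{jk}$ up to a power of two. This preserves~(\ref{ordered}) and at most doubles the costs. The jumps are then polynomially many and can be located by binary search. Let $\pi^*$ be optimal for the rounded costs and let $Z^*$ be its value.

Build a schedule $\pi_0$ from its end, as in~\cite{L73}: among the set $S$ of unplaced jobs, place last a job $j$ that minimizes $\max_k\omega_kf_{jk}(p_k(S))$. Let $Z_0$ be the largest of these minima, attained for a set $S$. The job of $S$ that is last in $\pi^*$ completes no earlier than $p_k(S)$ under every $\xi_k$. Hence $Z_0\le Z^*$ by~(\ref{sandwich}). Also by~(\ref{sandwich}), the value of $\pi_0$ is at most $Z_1$. If $Z_0=0$, we return $\pi_0$.

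Otherwise replace $g_{jk}$ by $\min\{g_{jk},Z_1/\omega_k\}$. Since $Z^*\le Z_1$, every job costs at most $Z_1/\omega_k$ in $\pi^*$, so the costs of $\pi^*$ do not change. Consider a schedule of new value $Z$. If $Z<Z_1$, then by~(\ref{sandwich}) none of its jobs reaches the cap, and its original value is at most $Z$. If $Z\ge Z_1$, we take $\pi_0$ instead.
\end{proof}

In the rest of this section and in Section~\ref{secpos} we use the new costs. A \emph{threshold} is a pair $e=(k,\tau)$ such that $0\le\tau<p_k(J)$ and $g_{jk}(\tau)<g_{jk}(\tau+1)$ for some $j$. Let $\Theta$ be the set of all thresholds and $\Theta_k$ the set of those with first coordinate $k$. Put $\Delta_{je}=f_{jk}(\tau+1)-f_{jk}(\tau)$. For a schedule $\pi$, let $x^\pi_{je}$ be the indicator of $C_j(\pi,\xi_k)>\tau$. Then
\begin{equation}
\label{linear}
f_{jk}(C_j(\pi,\xi_k))=\sum_{e\in\Theta_k}\Delta_{je}x^\pi_{je}.
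\end{equation}
A set $E\subseteq\Theta$ is \emph{initial} if with each $(k,\tau)$ it contains all thresholds $(k,\tau')$ with $\tau'<\tau$. If $(k,\tau)$ is the last member of $\Theta_k$ in an initial set $E$, then $\sum_{e\in E\cap\Theta_k}\Delta_{je}=f_{jk}(\tau+1)$. So~(\ref{ordered}) implies that
\begin{equation}
\label{mono}
\frac{1}{w_j}\sum_{e\in E\cap\Theta_k}\Delta_{je}\quad\text{is nonincreasing in $j$, for each $k$ and each initial set $E$.}
\end{equation}

Fix a set $H\subseteq J$. A threshold $e=(k,\tau)$ is \emph{open} if $p_k(H)>\tau$. For an open $e$ and $j\in H$ define the knapsack cover coefficient
$$a_{je}=\min\Big\{1,\frac{p_{jk}}{p_k(H)-\tau}\Big\}.$$
For every $X\subseteq H$ we have
\begin{equation}
\label{kc}
p_k(H\setminus X)\le\tau\iff\sum_{j\in X}a_{je}\ge1,
\end{equation}
because both sides say that $p_k(X)\ge p_k(H)-\tau$. The next lemma combines many such conditions into one inequality.

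\begin{lem}
\label{lemvalid}
Let $\mathcal{N}$ be a finite nonempty family of probability distributions on the open thresholds, and put $\bar a_j=\max_{\nu\in\mathcal{N}}\sum_e\nu(e)a_{je}$. For each $j\in H$ choose $\nu_j\in\mathcal{N}$ and $B_j\subseteq\Theta$ with $\nu_j(B_j)\ge3/4$. Then the inequality
\begin{equation}
\label{cut}
\sum_{j\in H}\bar a_j\sum_{e\in B_j}\nu_j(e)\,x_{je}\ge\frac18
\end{equation}
holds for $x=x^\pi$ and every schedule $\pi$.
\end{lem}
\begin{proof}
Let $S$ be the longest prefix of $\pi$ such that $\nu\{(k,\tau):p_k(S)\le\tau\}\ge1/2$ for some $\nu\in\mathcal{N}$. It exists, since the empty prefix qualifies. Applying~(\ref{kc}) to $X=H\setminus S$ and averaging over this $\nu$, we get $\sum_{j\in H\setminus S}\bar a_j\ge1/2$. For $j\in H\setminus S$ the prefix ending with $j$ is longer than $S$, so $\nu_j\{e:x^\pi_{je}=1\}>1/2$. Hence the inner sum in~(\ref{cut}) is at least $1/4$ for each such $j$.
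\end{proof}

\section{Negative complexity results}
\label{secneg}

All due dates in this section are deterministic. Processing times that are not specified are equal to~$0$. We use rational times, which can be multiplied by a common denominator.

\subsection{A fixed risk level}

In \textsc{Hitting Set} we are given $m$ nonempty subsets of an $N$-element set $V$, and we seek a smallest set that meets all of them. There is a constant $c>0$ for which it is NP-hard to approximate the optimum within $c\log(N+m)$~\cite{RS97}.

\begin{thm}
\label{thmlog}
Let $\mathcal{P}\in\{1||\sum U_j,\ 1||\sum T_j\}$. There is a constant $c'>0$ such that \textsc{Min-Exp}~$\mathcal{P}$, \textsc{Min-Max}~$\mathcal{P}$ and $\textsc{Min-CVaR}_\alpha~\mathcal{P}$, for any $\alpha$, are strongly NP-hard to approximate within $c'\log nK$. This holds even with two distinct due dates.
\end{thm}
\begin{proof}
Take a \textsc{Hitting Set} instance with $N\ge2$ and optimum $h$, and let $M=mN(N+1)$. Each element of $V$ becomes a job with due date $N$. We add $4NM$ \emph{guards} with due date $2N$. In a scenario $\xi_0$ of probability $1/2$, the guards share a total processing time of $2N$ equally. For each given set $F$ there is a scenario $\xi_F$ of probability $1/(2m)$. In it, the jobs of $F$ have unit processing times and the guards share $2N+1-|F|$ equally. Let $\theta=1$ for $\sum U_j$ and $\theta=N+1$ for $\sum T_j$.

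Let $S$ be a smallest hitting set. Process $V\setminus S$, then the guards, then $S$. Under every scenario only the jobs of $S$ are late, and each by at most $N+1$. So the maximum cost is at most $\theta h$.

Now take any schedule, and let $X$ be the set of elements that follow the $M$th guard from the end. The last $M$ guards have total processing time at most $1/2$ under every scenario. If $X$ misses a given set $F$, then each of these guards has tardiness at least $1/2$ under $\xi_F$. The expected cost is then at least $M/(4m)\ge\theta h/4$. Otherwise $|X|\ge h$, and each job of $X$ has tardiness at least $N-1/2\ge(N+1)/2$ under $\xi_0$. Again the expected cost is at least $\theta h/4$.

Thus $\theta h/4\le\OPT\le\theta h$ for each criterion. After multiplying the times by $4NM$, they are polynomially bounded integers, and $\log nK=O(\log(N+m))$.
\end{proof}

\subsection{An auxiliary covering problem}

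A \emph{menu system} consists of a finite set $V$ and a list of \emph{menus}. A menu is a list of nonempty subsets of $V$, called \emph{options}. A set $S\subseteq V$ \emph{serves} a menu if it contains one of its options, and $\sat(S)$ is the fraction of menus served by $S$. Serving all menus by a small set is the minimum monotone satisfying assignment problem of depth three (see~\cite{DS04}). We need a gap that is almost as large as the number of options in a menu.

An \emph{$(\ell,G)$-instance} is a menu system with $\ell$ options in each menu, together with a positive integer $B$. It is a \emph{yes-instance} if some set of at most $B$ elements serves all menus. It is a \emph{no-instance} if $\sat(S)\le|S|/(GB)$ for all $S\subseteq V$. In a no-instance every set that serves all menus has at least $GB$ elements, and in particular $|V|\ge GB$.

We use the following result of Minzer and Zheng~\cite[Theorem~1.4]{MZ25}. \emph{For each $q\ge2$ and each sufficiently large $A$, given constraints on $q$ variables each, over an alphabet of size $A$, it is NP-hard to distinguish whether some assignment satisfies at least $3/4$ of the constraints, or every assignment satisfies at most a fraction $s=A^{-(q-1-1/q)}$ of them.}

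\begin{lem}
\label{lemmenu}
For each $\delta\in(0,1)$ there is an integer $\ell_0\ge2^{1/\delta}$ such that it is NP-hard to distinguish yes-instances from no-instances with parameters $(\ell_0,\ell_0^{1-\delta})$.
\end{lem}
\begin{proof}
Take $m$ constraints as above and put $h=\lfloor s^{-1/(q+1)}\rfloor$. Suppose that more than $m/4$ constraints have more than $4A^{1+1/q}$ satisfying tuples. Then a random assignment satisfies in expectation a fraction greater than $s$, so we can output a fixed yes-instance. Otherwise we make all such constraints unsatisfiable. In the positive case, half of the constraints can still be satisfied.

For each variable $z$ and each value, create a bundle of $\deg(z)$ elements, where $\deg(z)$ is the number of constraints containing $z$. Create also a common bundle of $m$ elements. Each constraint becomes a menu with one option per satisfying tuple. This option is the union of the common bundle and the $q$ bundles of the tuple. In the positive case $(q+1)m$ elements serve half of the menus.

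We claim that $\sat(S)\le|S|/(mh)$ in the negative case. We may assume that $S$ contains the common bundle. Let $S_z$ be the set of values of $z$ whose bundles lie in $S$, so that $\sum_z\deg(z)|S_z|\le|S|-m$. The fraction of constraints having a variable with $|S_z|>h$ is at most $(|S|-m)/(mh)$. Give each variable a random value from $S_z$, or any value if $S_z$ is empty. Every other constraint whose menu is served is satisfied with probability at least $h^{-q}$. So these constraints form a fraction at most $sh^q\le1/h$. Adding the two bounds proves the claim.

It remains to serve all menus in the positive case. Let $r=\lceil\log h\rceil$ and replace each element by $m^{r-1}$ copies, in all options containing it. For each of the $m^r$ sequences of $r$ menus, form a new menu from all their options. Add to it one more option, made of $h$ new elements used nowhere else. In the positive case, all new menus are served by at most
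$$(q+1)m^r+h2^{-r}m^r\le(q+2)m^r=:B$$
elements. In the negative case, a set with $n_1$ copies of old elements and $n_2$ new elements serves a fraction at most $rn_1/(hm^r)+n_2/(hm^r)$. So we obtain the gap $G=h/(r(q+2))$. After repeating options if necessary, every menu has $\ell_0=r\lfloor4A^{1+1/q}\rfloor+1$ options. As $A\to\infty$,
$$\frac{\log G}{\log\ell_0}\to\frac{q-1-1/q}{(q+1)(1+1/q)}.$$
It suffices to choose first $q$ and then $A$ large enough.
\end{proof}

The \emph{product} of two instances has the ground set $V_1\times V_2$ and the bound $B_1B_2$. It has one menu for each pair of menus, whose options are the products $O_1\times O_2$ of their options.

\begin{lem}
\label{lemprod}
Regard the product of an $(\ell_1,G_1)$-instance and an $(\ell_2,G_2)$-instance as an $(\ell_1\ell_2,G_1G_2)$-instance. If both factors are yes-instances, so is the product. The same holds for no-instances.
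\end{lem}
\begin{proof}
For yes-instances take the product of the two sets. For no-instances let $S\subseteq V_1\times V_2$ and $S_v=\{v':(v,v')\in S\}$. For a menu $c_2$ of the second system let $T(c_2)=\{v\in V_1:S_v\text{ serves }c_2\}$. If $S$ serves $(c_1,c_2)$, then $T(c_2)$ serves $c_1$. With $c_2$ uniformly random,
$$\sat(S)\le\frac{\Ex|T(c_2)|}{G_1B_1}=\frac{\sum_{v\in V_1}\sat(S_v)}{G_1B_1}\le\frac{|S|}{G_1B_1G_2B_2}.\qedhere$$
\end{proof}

The next two reductions start in the same way. Fix a small $\delta>0$ and take an instance from Lemma~\ref{lemmenu}. Let $N$ be its size, padded if necessary to exceed a sufficiently large constant. Put $t=\lceil\log\log N\rceil$ and $\ell=\ell_0^t$. Then
\begin{equation}
\label{sizes}
(\log N)^{1/\delta}\le\ell\le(\log N)^{O(1)},\qquad N^t\le2^{\ell^{2\delta}}.
\end{equation}
The $t$th power of the instance is an $(\ell,G)$-instance with $G=\ell^{1-\delta}$. We call it the \emph{outer instance}. Let $V$ be its ground set, $B$ its bound and $m$ its number of menus, so that $|V|,m\le N^t$. The options of menu $c\in[m]$ are denoted by $O_{c1},\dots,O_{c\ell}$.

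\subsection{Large weights}

\begin{thm}
\label{thmweights}
Unless $\mathrm{NP}\subseteq\mathrm{QP}$, \textsc{Min-Exp}~$1||\sum w_jU_j$ is not approximable within the ratio $(\log nK)^{\gamma}(\log 2W)^{1-\epsilon}$, for any constants $\gamma\ge0$ and $\epsilon\in(0,1)$.
\end{thm}
\begin{proof}
Let $R=2m\ell|V|^3$. Each $v\in V$ becomes a job of weight $1$ and due date $1$. Menu $c$ becomes a \emph{block} of jobs $(c,i)$, $i\in[\ell]$, with weights $R^i$ and due dates $d_{ci}=2m\ell^2+c\ell+i$. We give the scenarios masses, to which their probabilities are proportional. In a scenario $\xi_0$ of mass $1$, every block job has processing time $2$. For each $c$, $i$ and $v\in O_{ci}$ there is a scenario $\xi_{civ}$ of mass $|V|R^{-i}$. In it, $v$ has processing time $1$ and each job of block $c$ has processing time $d_{ci}/\ell\ge\ell$. The total processing time is thus $d_{ci}+1$.

Suppose that a set $S$ with $|S|\le B$ contains $O_{c,i(c)}$ for every $c$. Process $V\setminus S$, then the blocks in increasing order with $(c,i(c))$ last in block $c$, and then $S$. The cost under $\xi_0$ is $|S|$. Under $\xi_{civ}$ the jobs before block $c$ complete by time $1$. The jobs of block $c$ other than the last complete by $d_{ci}+1-\ell\le d_{c1}$. The later blocks complete by $d_{ci}+1$, so they are on time. The job $(c,i(c))$ is on time if $i(c)>i$. It is also on time if $i(c)=i$, because then $v\in S$. The cost under $\xi_{civ}$ is therefore at most $|V|+R^{i-1}\le2|V|R^{i-1}$. The sum of the costs weighted by the masses is at most $B+m\ell|V|\cdot2|V|^2/R\le2B$.

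Now take a no-instance and any schedule. Let $S$ be the set of elements that follow the first block job. They are late under $\xi_0$, so if $S$ serves all menus, the weighted sum is at least $GB$. Otherwise let $c$ be a menu that is not served, let $(c,i)$ be the last job of its block, and let $v\in O_{ci}\setminus S$. Then $(c,i)$ is late under $\xi_{civ}$ and contributes $|V|\ge GB$.

The gap is $\ell^{1-\delta}/2$. By~(\ref{sizes}), $\log nK=O(\ell^{2\delta})$, $\log 2W=O(\ell^{1+2\delta})$ and the reduction takes quasipolynomial time. For small $\delta$ the gap exceeds the stated ratio.
\end{proof}

\subsection{High risk levels}

In the last proof, the cost of a good schedule was summed over all scenarios, which forced $R$ to exceed their number. Under the maximum criterion no such sum arises. This leaves room to put a whole hitting set instance inside each element of $V$, and the two gaps multiply. The weights and masses will be imitated by multiplicities of jobs and blocks.

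\begin{thm}
\label{thmsquare}
Fix $a\in(0,1]$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, $\textsc{Min-CVaR}_\alpha~1||\sum U_j$ at the level
\begin{equation}
\label{level}
\alpha=1-2^{-\lceil(\log nK)^a\rceil}
\end{equation}
is not approximable within $(\log nK)^{1+a-\epsilon}$, and \textsc{Min-Max}~$1||\sum U_j$ is not approximable within $(\log nK)^{2-\epsilon}$.
\end{thm}
\begin{proof}
Let $\delta<a/4$. Besides the outer instance we use an \emph{inner instance}, the $t'$th power of the same initial instance, where $t'=\lfloor(a-3\delta)t\rfloor$. Its data are $V',m',\ell',G',B'$, and $\ell^{a-3\delta}/\ell_0\le\ell'\le\ell^{a-3\delta}$.

A \emph{transversal} is a set obtained by taking one element from each option of an inner menu. There are at most $m'|V'|^{\ell'}$ transversals. A subset of $V'$ serves all inner menus exactly when it meets all transversals. Let $\Omega=V\times V'$ and
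$$\mathcal{F}_{ci}=\{\{v\}\times T:\ v\in O_{ci},\ T\text{ is a transversal}\}.$$
Call a subset of $\Omega$ \emph{good} if for each $c\in[m]$ there is $i\in[\ell]$ such that it meets all members of $\mathcal{F}_{ci}$. Put $\bar B=BB'$ and $\bar G=GG'$. For yes-instances, the product of the two solutions is a good set of size at most $\bar B$. For no-instances, every good set has size at least $\bar G\bar B$, because the elements $v$ whose sections serve all inner menus must serve all outer menus. In that case also $|\Omega|\ge\bar G\bar B$. Let $\Gamma\ge m$ be the number of triples $(c,i,F)$ with $F\in\mathcal{F}_{ci}$.

\smallskip
\emph{The jobs.} Let $R=2\ell^3|\Omega|$ and $Y=8\ell^2R^{\ell-1}$. The \emph{element jobs} form the set $\Omega\times[Y]$ and have due date $1$. The set $\Omega\times\{z\}$ is called \emph{layer} $z$. Each outer menu has $R^\ell$ \emph{blocks}. Number all blocks by $b=1,\dots,mR^\ell$ and put
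$$\eta_b=(12\ell^2)^{\,b-mR^\ell-1}/|\Omega|.$$
Block $b$ consists of $\ell$ \emph{groups}. Its $i$th group contains $8\ell^2R^i$ jobs with due date $1+(\ell^2+i)\eta_b$. For each $c$ and $i$, partition the blocks of menu $c$ into $R^i$ sets of $R^{\ell-i}$ blocks, called \emph{$(c,i)$-batches}.

\smallskip
\emph{The scenarios.} For each block job there is a \emph{probe}, in which this job alone has a positive processing time, equal to $1+\eta_1$. The probes are equally likely and have total probability $1/2$.

There is also a scenario $(c,i,F,z,\mathcal{B})$ for each triple $(c,i,F)$, layer $z$ and $(c,i)$-batch $\mathcal{B}$. In it, each job of $F\times\{z\}$ has processing time $1/|F|$. Each block $b\in\mathcal{B}$ has total processing time $(\ell^2+i+\frac12)\eta_b$, split equally among its groups and equally within each group. These scenarios have total probability $1/2$, distributed by choosing the triple, the layer and then the batch uniformly.

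In such a scenario, block $b$ takes at most $3\ell^2\eta_b$ time. Hence the blocks with numbers less than $b$ take at most $\eta_b/2$ in total, and all blocks together take at most $1/(2|\Omega|)$.

\smallskip
\emph{Yes-instances.} Let $S$ be good, $|S|\le\bar B$, and let $S$ meet all members of $\mathcal{F}_{c,i(c)}$ for each $c$. Process first the element jobs outside $S\times[Y]$, then the blocks in increasing order, and finally $S\times[Y]$. In each block of menu $c$, put group $i(c)$ last. The element jobs at the beginning are always on time, and under a probe all block jobs are on time.

Consider a scenario $(c,i,F,z,\mathcal{B})$. A block $b\notin\mathcal{B}$ completes by $1+\eta_b/2$ and is on time. A block $b\in\mathcal{B}$ completes by $1+(\ell^2+i+1)\eta_b$. Its last group takes at least $\ell\eta_b$, so its other groups are on time. If $i(c)>i$, the last group is on time too. If $i(c)=i$, then a job of $F\times\{z\}$, of length at least $1/|\Omega|$, follows all blocks, and so all blocks complete by time $1$. If $i(c)<i$, then at most $R^{\ell-i}\cdot8\ell^2R^{i-1}=Y$ block jobs are late. The maximum cost is thus at most $Y\bar B+Y\le2Y\bar B$.

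\smallskip
\emph{No-instances.} Suppose that $1-\alpha\le1/(4\Gamma)$ and take any schedule, of value $Z$. We show that $Z\ge Y\bar G\bar B/8$.

For a block $b$, scan the schedule from its end until, for some $i$, we have met $R^i$ jobs of the $i$th group of $b$. Call these $R^i$ jobs \emph{critical} and call $i$ the \emph{type} of $b$. Let $j_b$ be the earliest critical job. Less than a fraction $1/(8\ell^2)$ of each group of $b$ follows $j_b$. Let $X_b$ be the set of element jobs that follow $j_b$.

At least half of the jobs of $b$ do not follow $j_b$, and under their probes all jobs of $X_b$ are late. The probes belonging to the blocks of one menu have probability $1/(2m)\ge1-\alpha$. By Lemma~\ref{lemrisk}, the average of $|X_b|$ over these blocks is at most $2Z$. Call $b$ \emph{regular} if $|X_b|\le4Z$. Then at least half of the blocks of every menu are regular. The sets $X_b$ form a chain, so their union $X$ over all regular blocks has size at most $4Z$.

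If $X$ is good in at least half of the layers, then $4Z\ge Y\bar G\bar B/2$, as required. Assume the contrary, and let $z$ be a layer in which $X$ is not good. There is a menu $c$ such that, for each $i$, the set $X$ misses $F\times\{z\}$ for some $F\in\mathcal{F}_{ci}$. Choose a type $i$ shared by at least $R^\ell/(2\ell)$ regular blocks of $c$, and choose such an $F$ for this $i$.

Let $b$ be one of these blocks, and consider the scenario $(c,i,F,z,\mathcal{B})$ with $b\in\mathcal{B}$. All of $F\times\{z\}$ precedes $j_b$. The jobs of $b$ that follow $j_b$ take less than $3\eta_b/8$. So $j_b$ completes after $1+(\ell^2+i)\eta_b$, and all $R^i$ critical jobs of $b$ are late. There are $R^i$ batches, so the average cost over $\mathcal{B}$ is at least $R^\ell/(2\ell)$.

Consider the event that the scenario consists of a layer in which $X$ is not good, the triple chosen for that layer, and any batch. Its probability is at least $1/(4\Gamma)$. Lemma~\ref{lemrisk} gives
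$$Z\ge\frac{R^\ell}{2\ell}=\frac{Y|\Omega|}{8}\ge\frac{Y\bar G\bar B}{8}.$$

\smallskip
\emph{The parameters.} By~(\ref{sizes}), $\log R=O(\ell^{2\delta})$ and $\log(4\Gamma)=O(\ell'\ell^{2\delta})=O(\ell^{a-\delta})$. As $n\ge R^\ell$ and $K\le n+\Gamma YR^\ell$, we get $\ell\le\log nK=O(\ell^{1+2\delta})$. For large $N$ the level~(\ref{level}) therefore satisfies $1-\alpha\le2^{-\ell^a}\le1/(4\Gamma)$. The times have a common denominator whose binary length is polynomial in $n$, so the reduction takes time quasipolynomial in $N$. The gap is
$$\bar G/16\ge\big(\ell^{1+a-3\delta}/\ell_0\big)^{1-\delta}/16,$$
which exceeds $(\log nK)^{1+a-\epsilon}$ when $\delta$ is small and $N$ is large. Both bounds also hold for the maximum cost, so $a=1$ gives the claim for \textsc{Min-Max}.
\end{proof}

\section{Positive complexity results}
\label{secpos}

We now assume ordered costs, prepared as in Lemma~\ref{lemprep}. The algorithm uses the following polynomially bounded integers:
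$$Q=nK^2,\qquad L=\lceil\log(4nQW)\rceil,\qquad\sigma=\lceil2\log(16\kappa)\rceil,$$
$$\beta=128L,\qquad\Lambda=\beta\sigma,\qquad D=nK(\beta+16Q+1)^2.$$
The ratio will be $O(\Lambda)$. No attempt is made to optimize the constants.

\subsection{The relaxation}

For $Z\ge Z_0$, let $P(Z)$ be the set of vectors $x\in[0,1]^{J\times\Theta}$ such that
\begin{equation}
\label{lp}
\begin{array}{ll}
x_{j,(k,\tau)}\ge x_{j,(k,\tau')}&\text{if }\tau<\tau',\\[2pt]
x_{j,(k,\tau)}=0&\text{if }f_{jk}(\tau+1)>Z_1/\omega_k,\\[2pt]
\rho(c_1(x),\dots,c_K(x))\le Z,&\text{where }c_k(x)=\sum_{j\in J}\sum_{e\in\Theta_k}\Delta_{je}x_{je}.
\end{array}
\end{equation}
By~(\ref{primal}), this is a linear system of polynomial size with auxiliary variables. If $Z\ge Z^*$, then $x^{\pi^*}\in P(Z)$.

Fix $x\in P(Z)$ and give scenario $\xi_k$ the \emph{budget} $b_k=c_k(x)+Z_0/(K\omega_k)$. From~(\ref{sandwich}) and Lemma~\ref{lemprep},
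\begin{equation}
\label{budget}
\rho(b)\le2Z,\qquad g_{jk}(t)\le Z_1/\omega_k\le Qb_k.
\end{equation}
We will either turn $x$ into a schedule of value $O(\Lambda)\rho(b)$, or find an inequality~(\ref{cut}) violated by $x$.

\subsection{A fractional backward schedule}

A \emph{plan} is a sequence of $nD$ \emph{steps}, of which $D$ belong to each job. Later every job will select one of its steps at random, and the jobs will be processed in the reverse order of the selected steps. The plan itself is built deterministically, one step at a time.

The \emph{state} is the vector $u$, where $Du_j$ is the number of steps of job $j$ made so far. So $u_j$ is the probability that $j$ has already been placed at the end of the schedule. Let $H=\{j:u_j<1\}$. Open thresholds and the coefficients $a_{je}$ refer to this set $H$. For an open threshold $e$ define its \emph{coverage} and \emph{depth} by
$$z_e=\sum_{j\in H}a_{je}u_j,\qquad\dep(e)=\lfloor z_e/\sigma\rfloor.$$
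Let $E_i$ be the set of open thresholds of depth at most $i$. Decreasing $\tau$ keeps a threshold open and does not increase $a_{je}$, so $E_i$ is initial.

We need one observation on these sets. Let $\mu$ be a nonnegative measure on $\Theta$ with $\psi=\sum_{e\text{ open}}4^{-\dep(e)}\mu(e)>0$. Then
\begin{equation}
\label{pigeon}
\mu(E_i)\ge2^{i-1}\psi\qquad\text{for some } i\ge0.
\end{equation}
Otherwise $\psi\le\sum_{i\ge0}4^{-i}\mu(E_i)<\psi\sum_{i\ge0}2^{-i-1}=\psi$. All depths are at most $n$, so we can take $i\le n$.

For $j\in H$ let $A_j=\{e\in\Theta:\Lambda x_{je}\ge u_j+1/D\}$. This set is initial by~(\ref{lp}). The next step of $j$ has, under $\xi_k$, the \emph{price} and the \emph{credit}
$$\Phi_{jk}=\sum_{e\in\Theta_k\text{ open}}4^{-\dep(e)}\Delta_{je},\qquad M_{jk}=\sum_{e\in A_j\cap\Theta_k}\Delta_{je}.$$
The price estimates the cost of placing $j$ now. The credit is what the scaled solution $\Lambda x$ pays for this step. By~(\ref{lp}) and~(\ref{budget}), $M_{jk}\le Qb_k$. Put
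$$\delta_{jk}=\frac{\Phi_{jk}-16M_{jk}}{b_k}-\frac1n.$$
A job $j\in H$ is \emph{heavy} if $\Phi_{jk}>\beta b_k$ for some $k$, and \emph{light} otherwise. Given a vector $y\ge0$ indexed by the scenarios, $j$ is \emph{admissible} if it is light and $\sum_ky_k\delta_{jk}\le0$. The following lemma is the core of the algorithm.

\begin{lem}
\label{lemstep}
Suppose that $H\ne\emptyset$ and no job is admissible for $y$. Then one can find in polynomial time an inequality~(\ref{cut}) whose left-hand side at $x$ is at most $1/16$.
\end{lem}
\begin{proof}
We construct the family $\mathcal{N}$ of Lemma~\ref{lemvalid} in rounds. A round creates one distribution, supported on some $E_i$, and assigns it as $\nu_j$ to some of the jobs. We call $i+1$ the \emph{length} of the round. A long round is expensive, but it takes care of a correspondingly wide range of jobs. This will keep the total length below $2L$.

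\smallskip
\emph{Light jobs.} If there is a light job, then $y\ne0$, and we scale $y$ so that $\sum_ky_k=1$. For a light job $j$ define
$$\mu_j(e)=\frac{y_k\Delta_{je}}{w_jb_k}\quad(e\in\Theta_k),\qquad\psi_j=\sum_{e\text{ open}}4^{-\dep(e)}\mu_j(e).$$
By~(\ref{budget}), $\mu_j(\Theta)\le Q$. Since $j$ is not admissible,
\begin{equation}
\label{stuck}
\psi_j>16\mu_j(A_j)+\frac{1}{nW}.
\end{equation}

In each round let $t$ be the unassigned light job with the largest index. By~(\ref{pigeon}), choose $i$ with $\mu_t(E_i)\ge2^{i-1}\psi_t$. Let $\nu$ be $\mu_t$ restricted to $E_i$ and normalized. Assign $\nu$ to every unassigned light job $j$ with $\psi_j\le2^{i+1}\psi_t$, which includes $t$, and set $B_j=\Theta\setminus A_j$. Since $j\le t$ and $A_j$ is initial, (\ref{mono}) and~(\ref{stuck}) give
$$\mu_t(A_j)\le\mu_j(A_j)\le\frac{\psi_j}{16}\le\frac{2^{i+1}\psi_t}{16}\le\frac{\mu_t(E_i)}{4}.$$
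Hence $\nu_j(B_j)\ge3/4$. By the definition of $A_j$,
\begin{equation}
\label{lightbound}
\sum_{e\in B_j}\nu_j(e)x_{je}\le\frac{u_j+1/D}{\Lambda}.
\end{equation}
From one round to the next, $\psi_t$ grows by a factor greater than $2^{i+1}$. It starts above $1/(nW)$, and in the last round $2^{i+1}\psi_t\le4\mu_t(E_i)\le4Q$. So the total length of these rounds is at most $\log(4nQW)\le L$.

\smallskip
\emph{Heavy jobs.} In each round let $t$ be the unassigned heavy job with the largest index, and let $\Phi_{tk}>\beta b_k$. Apply~(\ref{pigeon}) to the measure $\Delta_{te}$ on $\Theta_k$. We obtain $i$ such that the last threshold $e=(k,\tau)$ of $E_i\cap\Theta_k$ satisfies
\begin{equation}
\label{heavy}
f_{tk}(\tau+1)\ge2^{i-1}\beta b_k.
\end{equation}
Let $\nu$ be concentrated on $e$. Assign it to every unassigned heavy job $j$ with $w_j\ge2^{-i-1}w_t$, and set $B_j=\{e\}$. For these jobs, (\ref{ordered}) and~(\ref{heavy}) give $f_{jk}(\tau+1)\ge\beta b_k/4$. The first constraint in~(\ref{lp}) implies $\sum_jf_{jk}(\tau+1)x_{je}\le c_k(x)\le b_k$. Therefore the jobs assigned in this round contribute at most $4/\beta$ to the left-hand side of~(\ref{cut}).

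From one round to the next, $w_t$ falls by a factor greater than $2^{i+1}$. It starts at most at $W$. In the last round, (\ref{budget}) and~(\ref{heavy}) give $2^{i+1}\le4w_tQ/\beta\le w_tQ$. So the total length of these rounds is at most $\log(WQ)\le L$. In particular, there are at most $L$ of them.

\smallskip
\emph{The inequality.} Every threshold in $E_i$ has coverage less than $(i+1)\sigma$. Hence
$$\sum_{j\in H}\bar a_ju_j\le\sum_{\nu\in\mathcal{N}}\sum_e\nu(e)z_e\le2L\sigma.$$
Using~(\ref{lightbound}) and $\bar a_j\le1$, the left-hand side of~(\ref{cut}) at $x$ is at most
$$\frac{2L\sigma+n/D}{\Lambda}+\frac{4L}{\beta}\le\frac{3}{128}+\frac{4}{128}<\frac1{16}.\qedhere$$
\end{proof}

Admissibility compares prices and credits only in a weighted sum over the scenarios. A suitable choice of $y$ turns this into a bound for every single scenario.

\begin{lem}
\label{lemplan}
In polynomial time one finds either an inequality as in Lemma~\ref{lemstep}, or a plan with the following property. For every $k$, the price of each step under $\xi_k$ is at most $\beta b_k$, and the sum of these prices over all steps is at most $17D\Lambda b_k$.
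\end{lem}
\begin{proof}
Start with $u=0$ and $y=0$. While $H\ne\emptyset$, look for an admissible job $j$. If there is none, apply Lemma~\ref{lemstep} and stop. Otherwise append a step of $j$, replace each $y_k$ by $[y_k+\delta_{jk}]^+$, and then increase $u_j$ by $1/D$.

Suppose that all $nD$ steps are made. Each belongs to a job that is light at that moment, which gives the first bound. Also $|\delta_{jk}|\le\beta+16Q+1$ and $\sum_ky_k\delta_{jk}\le0$ at each step. So a step increases the squared Euclidean norm of $y$ by at most $K(\beta+16Q+1)^2=D/n$. At the end $\|y\|\le D$. The sum of $\delta_{jk}$ over the steps is at most the final $y_k$, and therefore
$$\sum_{\text{steps}}\Phi_{jk}\le16\sum_{\text{steps}}M_{jk}+2Db_k.$$
A threshold $e$ belongs to $A_j$ in at most $D\Lambda x_{je}$ steps of $j$. Thus $\sum_{\text{steps}}M_{jk}\le D\Lambda c_k(x)\le D\Lambda b_k$, and the second bound follows.
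\end{proof}

\subsection{Rounding}

\begin{lem}
\label{lemround}
From a plan as in Lemma~\ref{lemplan} one can compute, in deterministic polynomial time, a schedule of value at most $44\Lambda\rho(b)$.
\end{lem}
\begin{proof}
Let each job select one of its $D$ steps, uniformly and independently. Let $\pi$ process the jobs in the reverse order of the selected steps.

Fix a job $j$ and condition on its selected step. Let $u$, $H$, the depths and the prices refer to the state just before this step. All jobs outside $H$ select earlier steps. Let $X$ be the set of jobs in $H\setminus\{j\}$ that do so. Each $l\in H\setminus\{j\}$ belongs to $X$ independently with probability $u_l$, and $C_j(\pi,\xi_k)=p_k(H\setminus X)$.

If $x^\pi_{je}=1$, then $e$ is open and $\sum_{l\in X}a_{le}<1$ by~(\ref{kc}). In that case $\prod_{l\in X}(1-a_{le}/2)\ge1/2$. So by~(\ref{linear}), the cost of $j$ under $\xi_k$ is at most $F_{jk}+F'_{jk}$, where
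$$F_{jk}=\sum_{e\in E_0\cap\Theta_k}\Delta_{je},\qquad F'_{jk}=\sum_{\substack{e\in\Theta_k\text{ open}\\ \dep(e)\ge1}}2\Delta_{je}\prod_{l\in X}\Big(1-\frac{a_{le}}2\Big).$$
For a threshold $e$ of depth $i\ge1$,
$$\Ex\Big[2\prod_{l\in X}\Big(1-\frac{a_{le}}2\Big)\Big]\le4\prod_{l\in H}\Big(1-\frac{a_{le}u_l}2\Big)\le4\exp(-z_e/2)\le4(16\kappa)^{-i}\le\frac{4^{-i}}{\kappa}.$$
The first inequality holds because the factor for $l=j$ is at least $1/2$. Thus the conditional expectation of $F'_{jk}$ is at most $\Phi_{jk}/\kappa$. Also $F_{jk}\le\Phi_{jk}\le\beta b_k$. Removing the conditioning and using Lemma~\ref{lemplan}, we get
\begin{equation}
\label{means}
\Ex\sum_jF_{jk}\le17\Lambda b_k,\qquad\Ex\sum_jF'_{jk}\le17\Lambda b_k/\kappa.
\end{equation}

The variable $F_{jk}$ depends only on the selection of $j$. We use $s\le2^s$ for all real $s$, and $2^s\le1+s$ for $s\in[0,1]$. With $S=\sum_jF_{jk}/(\beta b_k)$, they give
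$$S-26\sigma\le2^{S-26\sigma}\le2^{-26\sigma}\prod_j\Big(1+\frac{F_{jk}}{\beta b_k}\Big).$$
Consequently $f(\pi,\xi_k)\le26\Lambda b_k+Y_k$ for every outcome, where
$$Y_k=\beta b_k2^{-26\sigma}\prod_j\Big(1+\frac{F_{jk}}{\beta b_k}\Big)+\sum_jF'_{jk}.$$
By independence and~(\ref{means}), the product has expectation at most $\exp(17\sigma)\le2^{25\sigma}$. Since $2^{-\sigma}\le1/\kappa$, we obtain $\Ex[Y_k]\le18\Lambda b_k/\kappa$. By Lemma~\ref{lemrisk}, the value of $\pi$ is at most $26\Lambda\rho(b)+\sum_k\omega_kY_k$, and
$$\Ex\sum_k\omega_kY_k\le\frac{18\Lambda}{\kappa}\sum_k\omega_kb_k\le18\Lambda\rho(b).$$

Finally, split each $F'_{jk}$ according to the step selected by $j$. Then $\sum_k\omega_kY_k$ is a sum of polynomially many products, in which each factor depends on the selection of one job. Its conditional expectation, given the selections of any subset of the jobs, can be computed exactly in polynomial time. We fix the selections one by one without increasing this expectation.
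\end{proof}

\subsection{The approximation algorithm}

It remains to find a vector $x$ for which the construction of the plan succeeds.

\begin{thm}
\label{thmmain}
For ordered costs, and with $\alpha\in[0,1)$ a part of the input, $\textsc{Min-CVaR}_\alpha$ is approximable in deterministic polynomial time within
$$O\Big(\log(nKW)\cdot\log\Big(2\min\Big\{K,\frac1{1-\alpha}\Big\}\Big)\Big).$$
In particular, let $\mathcal{P}\in\{1||\sum w_jU_j,\ 1||\sum w_jT_j\}$, with uncertain processing times, deterministic due dates and weights in $[1,W]$. Then \textsc{Min-Exp}~$\mathcal{P}$ is approximable within $O(\log nKW)$ and \textsc{Min-Max}~$\mathcal{P}$ within $O(\log(nKW)\log2K)$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lemprep} and let $d=n|\Theta|$. For $Z=Z_0,2Z_0,4Z_0,\dots$ run the following loop, starting with $P=P(Z)$. If $P$ is empty, pass to the next $Z$. Otherwise compute the point $x\in P$ of the smallest Euclidean norm. This is a convex quadratic program, solvable in polynomial time~\cite{KTK80}. Apply Lemma~\ref{lemplan} to $x$. If it returns a plan, round the plan by Lemma~\ref{lemround} and stop.

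Otherwise we get an inequality~(\ref{cut}), whose coefficients lie in $[0,1]$. Round them up to multiples of $1/(32d)$, add the resulting inequality to $P$, and repeat. The added inequality has short coefficients and holds for every $x^\pi$. Its left-hand side at $x$ is at most $3/32$, while its right-hand side is $4/32$.

The next point $x'$, if it exists, is therefore at distance at least $1/(32\sqrt d)$ from $x$. Since $x$ has the smallest norm in a convex set containing $x'$,
$$\|x'\|^2\ge\|x\|^2+\|x'-x\|^2\ge\|x\|^2+\frac1{1024d}.$$
All squared norms are at most $d$, so the loop has $O(d^2)$ iterations for each $Z$.

If $Z\ge Z^*$, then $P$ always contains $x^{\pi^*}$, and the loop must end with a schedule. As $Z_0\le Z^*\le nKZ_0$, the algorithm tries $O(\log nK)$ values and stops with $Z\le2Z^*\le4\,\OPT$. By~(\ref{budget}) and Lemma~\ref{lemround}, the schedule found has value at most $88\Lambda Z\le352\Lambda\,\OPT$. Lemma~\ref{lemprep} gives a schedule with the same bound for the original costs. Finally, $\Lambda=O(\log(nKW)\log(2\kappa))$.
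\end{proof}

\section{Conclusions and open problems}

For processing time scenarios, deterministic due dates and unit weights, the expected number of late jobs and the expected total tardiness have the approximation threshold $\Theta(\log nK)$, unless P${}={}$NP. The same is true of their conditional value at risk at any fixed level. Raising the level costs a further factor of order at most $\log(2/(1-\alpha))$. For late jobs, Theorem~\ref{thmsquare} shows that this loss is nearly unavoidable at the levels~(\ref{level}) and for the maximum, unless $\mathrm{NP}\subseteq\mathrm{QP}$.

Several questions remain. For the minmax total tardiness our bounds are $\Omega(\log nK)$ and $O(\log nK\cdot\log2K)$, and we do not know which is closer to the truth. The reduction in Theorem~\ref{thmsquare} uses exponentially large integer times, so a better ratio may be possible for polynomially bounded data. The algorithm relies on the convexity of the criterion and gives no guarantee for the value at risk. Finally, its running time is a polynomial of high degree, and a combinatorial algorithm with the same ratio would be of interest.

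\begin{thebibliography}{99}

\bibitem{AC08}
M.~A. Aloulou and F.~Della Croce.
\newblock Complexity of single machine scheduling problems under scenario-based uncertainty.
\newblock {\em Operations Research Letters}, 36:338--342, 2008.

\bibitem{BGK10}
N.~Bansal, A.~Gupta, and R.~Krishnaswamy.
\newblock A constant factor approximation algorithm for generalized min-sum set cover.
\newblock In {\em Proceedings of SODA}, pages 1539--1545, 2010.

\bibitem{BP14}
N.~Bansal and K.~Pruhs.
\newblock The geometry of scheduling.
\newblock {\em SIAM Journal on Computing}, 43:1684--1698, 2014.

\bibitem{B56}
D.~Blackwell.
\newblock An analog of the minimax theorem for vector payoffs.
\newblock {\em Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem{CFLP00}
R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips.
\newblock Strengthening integrality gaps for capacitated network design and covering problems.
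\newblock In {\em Proceedings of SODA}, pages 106--115, 2000.

\bibitem{CMSV17}
M.~Cheung, J.~Mestre, D.~B. Shmoys, and J.~Verschae.
\newblock A primal-dual approximation algorithm for min-sum single-machine scheduling problems.
\newblock {\em SIAM Journal on Discrete Mathematics}, 31:825--838, 2017.

\bibitem{DS04}
I.~Dinur and S.~Safra.
\newblock On the hardness of approximating label-cover.
\newblock {\em Information Processing Letters}, 89:247--254, 2004.

\bibitem{KZ17}
A.~Kasperski and P.~Zieli\'nski.
\newblock Risk averse single machine scheduling -- complexity and approximation.
\newblock arXiv:1712.03371, 2017.

\bibitem{KTK80}
M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan.
\newblock The polynomial solvability of convex quadratic programming.
\newblock {\em USSR Computational Mathematics and Mathematical Physics}, 20(5):223--228, 1980.

\bibitem{L73}
E.~L. Lawler.
\newblock Optimal sequencing of a single machine subject to precedence constraints.
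\newblock {\em Management Science}, 19:544--546, 1973.

\bibitem{L82}
E.~L. Lawler.
\newblock A fully polynomial approximation scheme for the total tardiness problem.
\newblock {\em Operations Research Letters}, 1:207--208, 1982.

\bibitem{MNO13}
M.~Mastrolilli, N.~Mutsanas, and O.~Svensson.
\newblock Single machine scheduling with scenarios.
\newblock {\em Theoretical Computer Science}, 477:57--66, 2013.

\bibitem{MZ25}
D.~Minzer and K.~Z. Zheng.
\newblock Near optimal hardness of approximating $k$-CSP.
\newblock arXiv:2510.23991, 2025.

\bibitem{M68}
J.~M. Moore.
\newblock An $n$ job, one machine sequencing algorithm for minimizing the number of late jobs.
\newblock {\em Management Science}, 15:102--109, 1968.

\bibitem{R88}
P.~Raghavan.
\newblock Probabilistic construction of deterministic algorithms: approximating packing integer programs.
\newblock {\em Journal of Computer and System Sciences}, 37:130--143, 1988.

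\bibitem{RS97}
R.~Raz and S.~Safra.
\newblock A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP.
\newblock In {\em Proceedings of STOC}, pages 475--484, 1997.

\bibitem{RU00}
R.~T. Rockafellar and S.~Uryasev.
\newblock Optimization of conditional value-at-risk.
\newblock {\em The Journal of Risk}, 2:21--41, 2000.

\bibitem{SSL14}
S.~Sarin, H.~Sherali, and L.~Liao.
\newblock Minimizing conditional-value-at-risk for stochastic scheduling problems.
\newblock {\em Journal of Scheduling}, 17:5--15, 2014.

\bibitem{SG23}
D.~Shabtay and M.~Gilenson.
\newblock A state-of-the-art survey on multi-scenario scheduling.
\newblock {\em European Journal of Operational Research}, 310:3--23, 2023.

\end{thebibliography}

\end{document}
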